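\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[lined,boxed,linesnumbered]{algorithm2e}

\newcommand{\dmax}{d_{\max}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\hlambda}{\hat{\lambda}}
\newcommand{\hv}{\hat{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Fair Dense Subgraphs:\\ Optimal Recovery via Cores and Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Anagnostopoulos et al.\ showed that in a two-colored expander, a fair and almost regular subgraph with degrees close to the maximum degree can be recovered up to a $16\eta$ fraction of its vertices, where $\eta$ measures the slack in the degrees. Their output is approximately fair. We lower the error to $8\eta/(3-4\eta)$ with a deterministic algorithm whose output is exactly fair, and we prove that the leading constant $8/3$ is optimal. The result extends to any spectral gap, any number of colors and irregular subgraphs. We then drop the assumptions on degrees and expansion altogether. In every graph and for every threshold $\tau\ge0$, we compute a random fair set whose expected overlap with each fair set of density $D>\tau$ is, up to an arbitrarily small loss, at least $(D-\tau)/\sum_i(\hlambda_i-\tau)_+$. Here the $\hlambda_i$ are the eigenvalues of the adjacency matrix projected onto the fair subspace. This bound is also tight. Both results cover overlapping color classes, a case that had been left open.
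\end{abstract}

\section{Introduction}\label{se:intro}

Many tasks in graph mining come down to locating a set of vertices $S$ with large \emph{density} $D_S$, the average degree of the subgraph it induces. When vertices carry a protected attribute, represented by a color, one may also require $S$ to be \emph{fair}, meaning that each color receives a prescribed share of $S$. This requirement turns a polynomially solvable problem into one that is as hard to approximate as densest at-most-$k$ subgraph~\cite{ABFMS19}. It is therefore natural to ask in which graphs a hidden fair dense set can be recovered, and how accurately.

The main theorem of Anagnostopoulos, Becchetti, Fazzone, Menghini and Schwiegelshohn~\cite[Theorem~1]{ABFMS19} gives an answer for two colors with equal shares. Let $\lambda_1\ge\dots\ge\lambda_n$ be the adjacency eigenvalues, let $\lambda=\max(\lambda_2,|\lambda_n|)$, and let $\dmax$ be the maximum degree. Their hypothesis is the following.
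\begin{itemize}
\item[(H)] We have $\lambda_1\ge4\lambda$, and $S$ is a fair set whose induced degrees all lie in $[(1-\epsilon)d,(1+\epsilon)d]$, for some $d\ge(1-\theta)\dmax$.
\end{itemize}
With $\eta=\epsilon+\theta$, they recover $S$ up to $16\eta|S|$ misclassified vertices. The bound is informative for $\eta<1/16$, and it leaves three further issues open.

\paragraph{\bf Exact Fairness}
The colors of the returned set may be out of balance by $16\eta$ times its size. The set is then not a feasible solution of the problem.

\paragraph{\bf Several and Overlapping Attributes}
An attribute may take many values, and a vertex may belong to several protected groups. The analysis of this case is posed as future work in~\cite{ABFMS19}.

\paragraph{\bf Skewed Degrees and Weak Expansion}
A single vertex of high degree violates (H). So does a second, well separated community of comparable density.

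\subsection{Contributions}
Our first result, Theorem~\ref{thm:core}, is a sharp form of the theorem above. For any $\tau\ge\lambda_2$ and any number of colors, we deterministically compute an exactly fair set $T$ such that
\[
|S\sd T|\le 2\cdot\frac{\dmax-D_S}{D_S-\tau}\cdot|S|
\]
for every fair $S$ with $D_S>\tau$. If the output need not be fair, a randomized algorithm halves the error. Neither regularity of $S$ nor a bound on the negative eigenvalues is needed. Under (H), the relative error $|S\sd T|/|S|$ compares as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
 & Output & Error & Lower bound\\ \hline
\cite{ABFMS19} & approximately fair & $16\eta$ & \\
This paper & exactly fair & $8\eta/(3-4\eta)$ & $8\eta/(3+4\eta)$\\
This paper & unconstrained, random & $4\eta/(3-4\eta)$ & $4\eta/(3-4\eta)$\\ \hline
\end{tabular}
\end{center}
The last row refers to the expected error, and its lower bound is for $\eta\le3/8$. Both lower bounds hold for randomized algorithms with unlimited running time. Under (H), our algorithm runs in time $O(|E|+n\log n)$ and computes no eigenvector.

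Our second result, Theorem~\ref{thm:spectral}, applies to every graph and does not involve $\dmax$. It produces a random, exactly fair set whose expected overlap with every fair $S$ is essentially at least
\[
\frac{D_S-\tau}{\sum_i(\hlambda_i-\tau)_+}.
\]
When only one eigenvalue exceeds $\tau$ and the colors are disjoint, the output can also be made dense (Theorem~\ref{thm:dense}). Theorem~\ref{thm:lower} gives instances on which the bounds of Theorems~\ref{thm:core} and~\ref{thm:spectral} are attained.

In Theorems~\ref{thm:core} and~\ref{thm:spectral}, fairness is exact for two attributes with arbitrarily many values, and for any constant number of arbitrarily overlapping groups. For an unbounded number $\ell$ of overlapping groups, finding any fair set is NP-hard. There we obtain the same recovery bounds while missing each quota by at most $\ell$ vertices.

\paragraph{Overview of approach.}
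The argument of~\cite{ABFMS19} shows that the indicator of $S$ is close to an eigenvector in the $2$-norm, and then thresholds that eigenvector. For Theorem~\ref{thm:core} we use a different vector. Since $A-\tau I$ has a single positive eigenvalue, it obeys a reverse Cauchy--Schwarz inequality. Applying this inequality to a fractional version of the $\tau$-core yields a vector of $[0,1]^n$ that is close to every dense set in the $1$-norm. Fairness then costs one triangle inequality.

For Theorem~\ref{thm:spectral} we keep the projection of~\cite{ABFMS19,KSAM19} and change the rounding. We view rounding as a game in which an adversary chooses $S$ and we choose $T$. Indicator vectors have a nonnegative Gram matrix. From this we deduce that one distribution over fair sets overlaps every fair $S$ by at least the squared correlation between $S$ and a given eigenvector. The distribution is found with a number of sweeps that depends only on the accuracy.

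\subsection{Related work}
\paragraph{Densest Subgraph}
Goldberg~\cite{G84} solved the unconstrained problem, and spectral methods for it go back to~\cite{KV99,McS01}. Papailiopoulos et al.~\cite{PMDC14} give guarantees for densest $k$-subgraph in terms of the spectrum. Guruswami and Sinop~\cite{GS11} do so for positive semidefinite quadratic programs, meeting linear constraints up to lower-order deviations. These results concern the objective value, and the density bound in Theorem~\ref{thm:dense} is of the same kind. Khanna and Louis~\cite{KL20} recover most of a planted dense set in semi-random models, whereas our instances involve no randomness.

For regular graphs, our Lemma~\ref{le:rankone} is the inequality of Alon and Chung~\cite{AC88}; see~\cite{AZ24} for other mixing inequalities in irregular graphs. Its proof is the classical reverse Cauchy--Schwarz argument~\cite{Acz56}. What we add is the choice of test vector, a fractional analogue of Seidman's cores~\cite{Sei83}.

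\paragraph{Algorithmic Fairness}
Balance constraints were introduced to clustering by Chierichetti et al.~\cite{CKLV17}, and Kleindessner et al.~\cite{KSAM19} enforced them in spectral clustering by a projection. The work closest to ours is~\cite{ABFMS19}, together with its later versions~\cite{ABFMS20,A24}. As discussed in~\cite{LSK25}, their recovery guarantees remain restricted to two colors and nearly uniform degrees. Miyauchi et al.~\cite{MCST23} give worst-case approximation ratios for many colors, and Kariotakis et al.~\cite{KSK25} study tractable regularized formulations. Lu et al.~\cite{LSK25} show that adding $\wmax I$ to the adjacency matrix permits lossless rounding under color constraints. We use their observation in Theorem~\ref{thm:dense}.

\paragraph{Rounding}
For unconstrained sign vectors, a randomized rounding that turns a known correlation $a$ into expected correlation $a^2$ appears in~\cite[Lemma~6.29]{PP26}. Our Lemma~\ref{le:game} has the same quadratic form, but it respects arbitrary constraints on the sets and needs no estimate of the correlation. The idea of choosing one distribution that correlates with all solutions at once is familiar from list-decodable learning~\cite{KKK19,RY20}. We also use online gradient descent~\cite{Z03} and pipage rounding~\cite{AS04,Sri01}.

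\subsection{Preliminaries and Notation}\label{se:prelims}
Throughout, $G=(V,E,w)$ is an undirected graph on $n\ge2$ vertices, without loops and with nonnegative rational weights. Its weighted adjacency matrix is $A$, its largest weighted degree is $\dmax$, and its largest weight is $\wmax$. For nonempty $S\subseteq V$, we write $G_S$ for the induced subgraph, $\one_S$ for the indicator vector, and $\chi_S=\one_S/\sqrt{|S|}$. Thus $D_S=\chi_S^TA\chi_S\le\lambda_1\le\dmax$. For a vector $x$, let $x(S)=\sum_{i\in S}x_i$. The \emph{overlap} of two sets is
\[
\ov(S,T)=\chi_S^T\chi_T=\frac{|S\cap T|}{\sqrt{|S|\,|T|}}.
\]
If $|S|=|T|$, this is the fraction of $S$ contained in $T$. In general, $|S\sd T|/\max(|S|,|T|)\le\|\chi_S-\chi_T\|^2=2(1-\ov(S,T))$.

\begin{definition}[Fair Sets]\label{def:fair}
Given groups $C_1,\dots,C_\ell\subseteq V$ and rationals $\alpha_j\le\beta_j$, a nonempty set $S$ is \emph{fair} if $\alpha_j|S|\le|S\cap C_j|\le\beta_j|S|$ for all $j$. The constraints are \emph{balanced} if the groups partition $V$ and $\alpha_j=\beta_j=1/\ell$. They are \emph{tractable} if, given $m$ and a vector $g$, one can find in polynomial time a fair set $S$ of size $m$ maximizing $g(S)$, or report that there is none.
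\end{definition}

The setting of~\cite{ABFMS19} is the balanced one with $\ell=2$. We assume that some fair set exists, but $V$ itself need not be fair. The fair sets of size $m$ are the integer points of
\[
K_m=\bigl\{x\in[0,1]^n:\ x(V)=m,\ \lceil\alpha_jm\rceil\le x(C_j)\le\lfloor\beta_jm\rfloor\text{ for all }j\bigr\}.
\]
Balanced constraints are tractable: take the $m/\ell$ largest entries of $g$ in each color, as in the paired sweep of~\cite{ABFMS19}. More generally, the constraints are tractable if the groups form a union of two laminar families, for instance two partitions. The system defining $K_m$ is then totally unimodular~\cite[Chapter~41]{Sch03}. They are also tractable for any constant $\ell$, by dynamic programming over the at most $(n+1)^{\ell+1}$ values of $(|S|,|S\cap C_1|,\dots,|S\cap C_\ell|)$.

\paragraph{Linear algebra notation.}
We write $\|\cdot\|$ for the $2$-norm and $t_+=\max(t,0)$. Let $v_1$ be a nonnegative unit eigenvector of $A$ for $\lambda_1$. The \emph{fair subspace} is
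\[
F=\{x\in\mathbb{R}^n:\ x(C_j)=\alpha_j\,x(V)\text{ whenever }\alpha_j=\beta_j\},
\]
and it contains every $K_m$. Let $P$ be the orthogonal projection onto $F$. For two balanced colors, this is the matrix $I-ff^T$ of~\cite{ABFMS19}, where $f_i=\pm1/\sqrt n$ according to the color of $i$. The matrix $PAP$ has eigenvalues $\hlambda_1\ge\dots\ge\hlambda_n$ and orthonormal eigenvectors $\hv_1,\dots,\hv_n$. For $\tau\ge0$, Cauchy interlacing gives
\begin{equation}\label{eq:Lambda}
\Lambda_\tau:=\sum_i(\hlambda_i-\tau)_+\le\sum_i(\lambda_i-\tau)_+.
\end{equation}
Theorem~\ref{thm:core} uses only rational arithmetic. Elsewhere we follow the usual convention of treating eigendecompositions and square roots as exact.

\section{Spectral Guarantees for Fair Recovery}\label{se:recovery}

\subsection{Graphs with a Spectral Gap}
Given a threshold $\tau$ and a set $S$ with $D_S>\tau$, we measure the slack of $S$ by
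\[
\delta_S=\frac{\dmax-D_S}{D_S-\tau}.
\]

\begin{theorem}\label{thm:core}
Let the fairness constraints be tractable, and let $\tau$ be a rational with $\lambda_2\le\tau<\lambda_1$. In polynomial time one can deterministically compute a fair set $T$, and sample a set $R$ that need not be fair, such that every fair set $S$ with $D_S>\tau$ satisfies
\[
|S\sd T|\le2\delta_S|S|\qquad\text{and}\qquad\E|S\sd R|\le\delta_S|S|.
\]
\end{theorem}

The algorithm knows neither the size nor the density of $S$. The reason this is possible is that all dense sets lie near one fractional set, which depends only on $G$ and $\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $Q=(A-\tau I)/(\dmax-\tau)$. This matrix has exactly one positive eigenvalue, and its off-diagonal entries are nonnegative. Let $z$ be an optimal solution of the linear program
\begin{equation}\label{eq:lp}
\max\bigl\{z(V):\ z\in[0,1]^n,\ Qz\ge0\bigr\}.
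\end{equation}
The integer feasible points are the sets of minimum induced degree at least $\tau$, so $z$ is a fractional $\tau$-core. Put $p=Qz$ and $\sigma=p(V)$. We first record the properties of $p$.

\begin{lemma}\label{le:core}
We have $p\in[0,1]^n$ and $z^TQz=\sigma>0$.
\end{lemma}
\begin{proof}
Feasibility gives $p\ge0$. If $z_i<1$ and $p_i>0$, a small increase of $z_i$ keeps $p_i$ positive and decreases no other entry of $p$, which contradicts optimality. Hence $p_i>0$ implies $z_i=1$, and in that case $p_i=((Az)_i-\tau)/(\dmax-\tau)\le1$. It also follows that $z^TQz=\sum_iz_ip_i=\sigma$.

The coordinatewise maximum of two feasible vectors is feasible, because the off-diagonal entries of $Q$ are nonnegative. So $z$ dominates every feasible vector. As $\lambda_1>\tau$, the vector $v_1$ is feasible, and $v_1^Tz\ge1$. Therefore $v_1^Tp=\frac{\lambda_1-\tau}{\dmax-\tau}\,v_1^Tz>0$, which gives $\sigma>0$.
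\end{proof}

Next we bound $Q$ by a matrix of rank one.

\begin{lemma}\label{le:rankone}
Every $x\in\mathbb{R}^n$ satisfies $x^TQx\le(p^Tx)^2/\sigma$.
\end{lemma}
\begin{proof}
Let $y=x-(p^Tx/\sigma)z$. By Lemma~\ref{le:core}, $z^TQy=0$ and $y^TQy=x^TQx-(p^Tx)^2/\sigma$. If the latter were positive, $Q$ would be positive definite on the two-dimensional span of $y$ and $z$. It would then have two positive eigenvalues.
\end{proof}

The last step converts this into a bound in the $1$-norm.

\begin{lemma}\label{le:l1}
Every set $S$ with $D_S>\tau$ satisfies $\|\one_S-p\|_1\le\delta_S|S|$.
\end{lemma}
\begin{proof}
Let $m=|S|$, $s=p(S)$ and $q=(D_S-\tau)/(\dmax-\tau)=1/(1+\delta_S)$. Lemma~\ref{le:rankone} with $x=\one_S$ gives $qm\sigma\le s^2$. Since $s\le\sigma$, we get $s\ge qm$. Since $p\in[0,1]^n$, we have $s\le m$ and
\[
\|\one_S-p\|_1=(m-s)+(\sigma-s)\le m-2s+\frac{s^2}{qm}.
\]
The right-hand side increases with $s$ on $[qm,m]$. At $s=m$ it equals $m/q-m=\delta_Sm$.
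\end{proof}

\paragraph{The algorithm}
We round $p$ as in Algorithm~\ref{alg:core}.

\begin{algorithm}[ht]
\KwData{Graph $G$, fairness constraints, threshold $\tau$}
Solve~\eqref{eq:lp} and set $p=Qz$\;
Let $T$ be a fair set maximizing $\sum_{i\in T}(2p_i-1)$\;
Form $R$ by including each vertex $i$ independently with probability $p_i$\;
\caption{Core Rounding.}\label{alg:core}
\end{algorithm}

By tractability, $T$ is found in polynomial time by trying every size. For any set $U$ we have $\|\one_U-p\|_1=\sigma-\sum_{i\in U}(2p_i-1)$, so $T$ is a fair set nearest to $p$. As $S$ is fair,
\[
|S\sd T|\le\|\one_S-p\|_1+\|\one_T-p\|_1\le2\|\one_S-p\|_1.
\]
Moreover, $\E|S\sd R|=\|\one_S-p\|_1$. Both claims now follow from Lemma~\ref{le:l1}.
\end{proof}

\begin{corollary}\label{cor:H}
Assume (H) with $\eta=\epsilon+\theta<3/4$, for balanced constraints with any number of colors. In time $O(|E|+n\log n)$ one can compute a fair set $T$ and sample a set $R$ with
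\[
|S\sd T|\le\frac{8\eta}{3-4\eta}|S|\qquad\text{and}\qquad\E|S\sd R|\le\frac{4\eta}{3-4\eta}|S|.
\]
In particular, $|S\sd T|\le3\eta|S|$ whenever $\eta\le1/16$.
\end{corollary}
\begin{proof}
Take $\tau=\dmax/4\ge\lambda_1/4\ge\lambda_2$. All degrees of $G_S$ are at least $(1-\eta)\dmax>\tau$, so $\delta_S\le4\eta/(3-4\eta)$. Repeatedly delete vertices of degree less than $\tau$. The remaining set $U$ contains $S$. Passing to $G_U$ increases neither the maximum degree nor, by interlacing, the second eigenvalue, so we may run Algorithm~\ref{alg:core} on $G_U$. There the all-ones vector solves~\eqref{eq:lp}, and $p$ is read off the degrees. The set $T$ is obtained by sorting each color and comparing prefix sums.
\end{proof}

\subsection{Arbitrary Graphs}
We now allow any degrees and any number of eigenvalues above the threshold.

\begin{theorem}\label{thm:spectral}
Let $G$ be any graph with tractable fairness constraints, let $0\le\tau<\hlambda_1$, and let $\xi\in(0,1)$. In time polynomial in the input size and $1/\xi$, one can compute a distribution over fair sets $T$ such that every fair set $S$ satisfies
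\[
\E\,\ov(S,T)\ge\frac{D_S-\tau}{\Lambda_\tau}-\xi.
\]
If a size $m$ is prescribed, the same bound holds for all fair $S$ of size $m$, with $T$ always of size $m$.
\end{theorem}

For $\tau=\hlambda_2\ge0$, the bound is $(D_S-\hlambda_2)/(\hlambda_1-\hlambda_2)-\xi$, so it is informative as soon as $D_S$ exceeds $\hlambda_2$. Under (H), take $\tau=\dmax/4$ and $m=|S|$. Then $\Lambda_\tau\le3\dmax/4$ by~\eqref{eq:Lambda}, and $T$ misses at most $(4\eta/3+\xi)|S|$ vertices of $S$ in expectation.

Unlike (H), the bound tolerates vertices of high degree. Adding $h$ unit edges at one vertex moves each $\hlambda_i$ by at most $\sqrt h$. For $D_S\ll h\ll D_S^2$ this is negligible compared with $D_S$, although $D_S/\dmax$ becomes arbitrarily small.

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
We first show how to round one unit vector $v$, whose entries may have either sign. In the next two lemmas, $Y$ is any nonempty compact set of entrywise nonnegative vectors of norm at most $1$.

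\begin{lemma}\label{le:game}
There is $x^*\in\conv Y$ with $y^Tx^*\ge(v^Ty)^2$ for all $y\in Y$.
\end{lemma}
\begin{proof}
Take $y_1,\dots,y_k\in Y$ with probabilities $\mu_1,\dots,\mu_k$, and let $\bar y=\sum_a\mu_ay_a$. The matrix $X=\sum_a\mu_ay_ay_a^T$ has the same nonzero eigenvalues as the $k\times k$ matrix with entries $\Gamma_{ab}=\mu_b\,y_a^Ty_b$. These entries are nonnegative, so the spectral radius of $\Gamma$ is at most its largest row sum. Hence
\[
\sum_a\mu_a(v^Ty_a)^2=v^TXv\le\max_a\,y_a^T\bar y.
\]
Let $Z=\conv\{(y,(v^Ty)^2):y\in Y\}$. We have shown that for each $(y,s)\in Z$ there is $x\in\conv Y$ with $x^Ty-s\ge0$. Both sets are compact and convex, and $x^Ty-s$ is affine in each of the arguments $x$ and $(y,s)$. By the minimax theorem, a single $x^*$ works for all of $Z$.
\end{proof}

The second step makes this constructive.

\begin{lemma}\label{le:compute}
Using $O(\xi^{-5/2})$ linear optimizations over $Y$, one can find $x_1,\dots,x_N\in Y$, with $N=\lceil64/\xi^2\rceil$, whose mean $\bar x$ satisfies $y^T\bar x\ge(v^Ty)^2-\xi$ for all $y\in Y$.
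\end{lemma}
\begin{proof}
Let $\phi(z)=\min_{y\in Y}\bigl(z^Ty-(v^Ty)^2\bigr)$. This function is concave and $1$-Lipschitz, and we need $\phi(\bar x)\ge-\xi$. For every real $s$,
\[
z^Ty-(v^Ty)^2=(z-2sv)^Ty+s^2-(s-v^Ty)^2.
\]
Let $s$ range over $O(\xi^{-1/2})$ points that come within $\sqrt\xi/2$ of every point of $[-1,1]$. For each $s$, minimize $(z-2sv)^Ty$ over $Y$. By the identity, the best of these minimizers attains $\phi(z)$ up to an additive $\xi/4$.

We run Algorithm~\ref{alg:game}, in which $\Pi$ is the projection onto the unit ball.

\begin{algorithm}[ht]
\KwData{Unit vector $v$, linear optimization over $Y$, accuracy $\xi$}
$z_1=u_1=0$; $h=1/(2\sqrt N)$\;
\For{$t=1$ to $N$}{
Find $x_t\in Y$ maximizing $u_t^Tx_t$\;
Find $y_t\in Y$ with $z_t^Ty_t-(v^Ty_t)^2\le\phi(z_t)+\xi/4$\;
$z_{t+1}=\Pi(z_t+h(y_t-u_t))$; $u_{t+1}=\Pi(u_t+h(z_t-x_t))$\;
}
return $x_1,\dots,x_N$
\caption{Repeated Sweep.}\label{alg:game}
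\end{algorithm}

Write $\avg$ for the average over $t\le N$. Consider any sequence with $c_1=0$ and $c_{t+1}=\Pi(c_t+hg_t)$, where $\|g_t\|\le2$. For $\|c\|\le1$ we have $\|c_{t+1}-c\|^2\le\|c_t-c\|^2-2h\,g_t^T(c-c_t)+4h^2$. Summing over $t$ gives the standard regret bound
\begin{equation}\label{eq:regret}
\avg g_t^T(c-c_t)\le\frac1{2hN}+2h=\frac2{\sqrt N}\le\frac\xi4.
\end{equation}
With $\bar z=\avg z_t$, we obtain
\begin{align*}
\avg z_t^Ty_t&\ge\avg y_t^Tx^*+\avg u_t^T(z_t-x^*)-\xi/4\\
&\ge\avg(v^Ty_t)^2+\avg u_t^T(z_t-x_t)-\xi/4\\
&\ge\avg(v^Ty_t)^2+\|\bar z-\bar x\|-\xi/2.
\end{align*}
The first inequality is~\eqref{eq:regret} for the sequence $z_t$, with $c=x^*$. The second uses Lemma~\ref{le:game} and the choice of $x_t$. The third is~\eqref{eq:regret} for the sequence $u_t$, with $c$ a unit vector such that $c^T(\bar z-\bar x)=\|\bar z-\bar x\|$. By the choice of $y_t$, it follows that $\avg\phi(z_t)\ge\|\bar z-\bar x\|-3\xi/4$. Finally,
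\[
\phi(\bar x)\ge\phi(\bar z)-\|\bar z-\bar x\|\ge\avg\phi(z_t)-\|\bar z-\bar x\|\ge-3\xi/4.\qedhere
\]
\end{proof}

\paragraph{The algorithm}
Let $Y=\{\chi_S:S\text{ fair}\}$, restricted to sets of size $m$ if a size is prescribed. Tractability lets us optimize linear functions over $Y$. For balanced constraints, each optimization is one sweep, in time $O(n\log n)$.

Choose an index $i$ with probability $(\hlambda_i-\tau)_+/\Lambda_\tau$ and run Algorithm~\ref{alg:game} with $v=\hv_i$. Return the set $T$ with $\chi_T=x_t$, for a uniformly random $t$. A fair set $S$ has $P\chi_S=\chi_S$, so Lemma~\ref{le:compute} gives
\[
\E\,\ov(S,T)+\xi\ge\sum_i\frac{(\hlambda_i-\tau)_+}{\Lambda_\tau}(\hv_i^T\chi_S)^2\ge\frac{\chi_S^T(PAP-\tau I)\chi_S}{\Lambda_\tau}=\frac{D_S-\tau}{\Lambda_\tau}.\qedhere
\]
\end{proof}

If $r$ of the $\hlambda_i$ exceed $\tau$, the distribution is supported on $O(r/\xi^2)$ sets. We thus also obtain a deterministic list of this length in which, for every fair $S$, some member meets the bound.

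\section{Hard Constraints and Limits of Recovery}\label{se:limits}
We first extend the algorithms to arbitrary groups, and to the requirement that the output be dense. We then show that their recovery bounds cannot be improved.

The two extensions use \emph{pipage rounding} of a point $x\in K_m$. While $x$ is not integral, it has two fractional coordinates $i$ and $j$. We move along $e_i-e_j$ or along $e_j-e_i$ until one of them becomes integral, choosing the direction at random so that the expected move is zero. The result is a set $T$ with $|T|=m$ and $\E\one_T=x$.

\subsection{General Groups}
For arbitrary groups, deciding whether a fair set exists is NP-hard. To see this, take an instance of exact cover by $3$-sets with $3k$ elements. Create a vertex for each triple, and one extra vertex $o$. For each element, the triples containing it form a group, and $\{o\}$ is one more group. Set all $\alpha_j=\beta_j=1/(k+1)$. The group $\{o\}$ forces a fair set to contain $o$ and have size $k+1$. Fair sets therefore correspond to exact covers. A small additive violation avoids this obstacle.

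\begin{corollary}\label{cor:overlap}
For arbitrary groups $C_1,\dots,C_\ell$, Theorems~\ref{thm:core} and~\ref{thm:spectral} remain true if fairness of $T$ is replaced by
$\alpha_j|T|-\ell\le|T\cap C_j|\le\beta_j|T|+\ell$ for all $j$.
\end{corollary}
\begin{proof}
An extreme point of $K_m$ has at most $\ell+1$ fractional coordinates. Pipage rounding changes each of them by less than $1$ and preserves their sum. So it changes each $x(C_j)$ by at most $(\ell+1)/2\le\ell$.

For Theorem~\ref{thm:core}, maximize $\sum_ix_i(2p_i-1)$ over the extreme points of all $K_m$ by linear programming. Round the maximizer, always moving in a direction that does not decrease this objective. Then $\|\one_T-p\|_1\le\|\one_S-p\|_1$ for every fair $S$, as the proof requires.

For Theorem~\ref{thm:spectral}, use $Y=\bigcup_mK_m/\sqrt m$, keeping only the prescribed $m$ if there is one. Let each optimization return a scaled extreme point. Rounding the sampled point $x_t$ gives $\E\chi_T=x_t$, which preserves the expected overlap.
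\end{proof}

\subsection{Dense Solutions}
A set that overlaps $S$ only partially may be sparse. When one eigenvalue lies above the threshold, we can secure density with no loss in overlap. Let $OPT$ be the largest density of a fair set.

\begin{theorem}\label{thm:dense}
Assume that the groups partition $V$ and that $\max(\hlambda_2,0)\le\tau<D\le OPT$. By solving $O(n\,\xi^{-5/2})$ second-order cone programs, one can sample a fair set $T$ such that
\[
\E D_T\ge D-(\tau+\wmax)\frac{\hlambda_1-D}{\hlambda_1-\tau}\qquad\text{and}\qquad\E\,\ov(S,T)\ge\frac{D_S-\tau}{\hlambda_1-\tau}-\xi
\]
for every fair $S$ with $D_S\ge D$.
\end{theorem}
\begin{proof}
Let $L_m=\{x\in K_m:x^T(A-\tau I)x\ge(D-\tau)m\}$ and $Y=\bigcup_mL_m/\sqrt m$. Then $Y$ is a compact set of nonnegative vectors of norm at most $1$, and it contains $\chi_S$ for every fair $S$ with $D_S\ge D$. For $x\in F$,
\begin{equation}\label{eq:cone}
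x^T(A-\tau I)x=(\hlambda_1-\tau)(\hv_1^Tx)^2-x^TMx,
\end{equation}
where $M=\sum_{i\ge2}(\tau-\hlambda_i)\hv_i\hv_i^T$ is positive semidefinite. Hence $L_m$ is the union of the two convex sets cut out of $K_m$ by
\[
\pm(\hlambda_1-\tau)^{1/2}\,\hv_1^Tx\ge\bigl((D-\tau)m+x^TMx\bigr)^{1/2}.
\]
A linear function is therefore optimized over $Y$ with at most $2n$ cone programs.

Run Algorithm~\ref{alg:game} with $v=\hv_1$ and choose one of its outputs $x/\sqrt m$, with $x\in L_m$, uniformly at random. Apply pipage rounding to $x$, pairing coordinates of the same group for as long as possible. This first phase preserves every $x(C_j)$ and leaves at most one fractional coordinate per group. So $|T\cap C_j|$ is the floor or the ceiling of $x(C_j)$, and $T$ is fair. Given $x$, we have $\E\chi_T=x/\sqrt m$, and the overlap bound follows from Lemma~\ref{le:compute}.

As in~\cite{LSK25}, the form $x^T(A+\wmax I)x$ is convex along $e_i-e_j$, because $2\wmax-2A_{ij}\ge0$. Its expectation does not decrease during the rounding. Given $x$, we thus have
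\[
m\,\E D_T+m\,\wmax\ge x^T(A+\wmax I)x\ge(D-\tau)m+(\tau+\wmax)\|x\|^2.
\]
By~\eqref{eq:cone}, $\|x\|^2\ge(\hv_1^Tx)^2\ge m(D-\tau)/(\hlambda_1-\tau)$. Substituting this proves the density bound.
\end{proof}

The assumption $D\le OPT$ serves only to make $Y$ nonempty. If $OPT>\tau$, we may take the largest $D$ for which $Y$ is nonempty. This gives $\E D_T\ge OPT-\tau-\wmax$ without knowledge of $OPT$.

\subsection{Lower Bounds}
The graphs below contain many equally good fair sets, and no output is close to all of them. The bounds therefore apply to algorithms that have unlimited time and know $\tau$, $|S|$ and $D_S$.

\begin{theorem}\label{thm:lower}
Fix rationals $\rho\in(0,1)$ and $\delta>0$, and consider balanced constraints with two colors. For each bound below there is a regular weighted graph on which every algorithm of the stated kind obeys that bound for some fair set $S$, with $G_S$ regular and $\delta_S=\delta$. In (a) and (b), the graph has $\lambda=\lambda_2=\tau=\rho\dmax$.
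\begin{itemize}
\item[(a)] If $\delta\le1$, every randomized algorithm has $\E|S\sd R|\ge\delta|S|$, where $R$ is its output.
\item[(b)] Every randomized algorithm with fair output $T$ has $\E|S\sd T|\ge\frac{2\delta}{1+2\delta}|S|$. Likewise, it has $\E\,\ov(S,T)\le\frac{D_S-\tau}{\Lambda_\tau}=\frac{1+\delta}{1+2\delta}$.
\item[(c)] If $\delta\le1/2$, every deterministic algorithm with fair output $T$ has $|S\sd T|\ge2\delta|S|$. Here the graph is complete and $\tau=\lambda_2$.
\item[(d)] For each integer $r\ge1$, every randomized algorithm with $|T|=|S|$ has $\E\,\ov(S,T)\le\frac{D_S-\tau}{\Lambda_\tau}=\frac1{r(1+\delta)}$. Here exactly $r$ eigenvalues exceed $\tau=\rho\dmax$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose an even $k\ge2$ such that $a=(1+\delta)k$ is an integer, and an even $b\ge1+1/\rho$. Take $a$ blocks of $b$ vertices each, and put $n=ab$ and $m=kb$. Two vertices in different blocks are joined with weight $(1-\rho)/n$. Two vertices in the same block are joined with weight
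\[
\omega=\frac{\rho+(1-\rho)/a}{b-1}\le\rho.
\]
All degrees equal $1$. On the space $W$ of vectors that are constant on blocks, $A$ acts as $\rho I+(1-\rho)\one\one^T/n$. On $W^\perp$ it acts as $-\omega I$. Thus $\lambda_1=1$ and $\lambda=\lambda_2=\rho$. A union $S$ of $k$ blocks induces a regular graph of degree $D_S=\rho+(1-\rho)m/n$, so $\delta_S=\delta$ for $\tau=\rho$.

In (a), (b) and (d) we draw $S$ at random and prove the bound in expectation for every fixed output. Averaging then gives a suitable $S$ for each randomized algorithm.

\paragraph{Part (a)}
Color half of each block red and half blue, and let $S$ be a uniformly random union of $k$ blocks. Each vertex lies in $S$ with probability $m/n\ge1/2$. Any fixed set therefore misclassifies at least $n-m=\delta m$ vertices in expectation.

\paragraph{Part (b)}
Color $k/2$ blocks blue and the others red. Let $S$ consist of the blue blocks and $k/2$ uniformly random red blocks. A red vertex lies in $S$ with probability $\pi=1/(1+2\delta)$. A fair set $T$ has $j\le m/2$ vertices of each color, so $\E|S\cap T|=j(1+\pi)$. Hence
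\[
\E|S\sd T|=m-2j\pi\ge(1-\pi)m,\qquad\E\,\ov(S,T)=\frac{j(1+\pi)}{\sqrt{2jm}}\le\frac{1+\pi}2.
\]
These are the stated values, and it remains to compute $\Lambda_\tau$. As $f\in W$, the matrix $PAP$ vanishes on $f$, acts as $-\omega I$ on $W^\perp$, and acts as $\rho I+(1-\rho)(P\one)(P\one)^T/n$ on $W\cap F$. So $\Lambda_\tau=(1-\rho)\|P\one\|^2/n$, where $\|P\one\|^2=n-(\delta m)^2/n=m(1+2\delta)/(1+\delta)$. This gives $(D_S-\tau)/\Lambda_\tau=m/\|P\one\|^2=(1+\delta)/(1+2\delta)$.

\paragraph{Part (c)}
Take the unweighted complete graph with $m/2$ blue and $m/2+\delta m$ red vertices. Here $\tau=-1$, and every set of size $m$ has $\delta_S=\delta$. Let $T$ have $j\le m/2$ vertices of each color. Form $S$ by deleting $\delta m$ red vertices from $V$, as many as possible from $T$. Then
\[
|S\sd T|=m-2j+2\min(j,\delta m)\ge\min(m,2\delta m)=2\delta m.
\]

\paragraph{Part (d)}
Take $r$ disjoint copies of the graph, colored as in (a). The indicators of the copies lie in $F$, so~\eqref{eq:Lambda} is an equality and $\Lambda_\tau=r(1-\rho)$. Let $S$ be a uniformly random union of $k$ blocks in a uniformly random copy. Each vertex lies in $S$ with probability $1/(r(1+\delta))=(D_S-\tau)/\Lambda_\tau$. This is also the expected overlap of $S$ with any fixed set of size $m$.
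\end{proof}

For $\rho=1/4$, the instances in (a) and (b) satisfy (H) with $\epsilon=0$ and $\delta=4\eta/(3-4\eta)$. This yields the lower bounds in the table of Section~\ref{se:intro}, for all rational $\eta$ in the relevant range.

\section{Conclusion and Future Work}
We have determined how accurately a fair dense subgraph can be recovered under the hypothesis of~\cite{ABFMS19}. The optimal leading constant is $8/3$ for fair outputs and $4/3$ for unconstrained random outputs. The restrictions to two colors, near regularity and a large gap are unnecessary. In an arbitrary graph, the worst-case achievable overlap is governed by the part of the projected spectrum above a threshold.

Some questions remain. For fair outputs under (H), our upper and lower bounds differ in the term of order $\eta^2$. We do not know whether Theorem~\ref{thm:dense} has a polynomial-time analogue when many eigenvalues exceed the threshold. Finally, our results are theoretical, and we have not compared the algorithms with existing heuristics on real networks.

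\end{document}
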